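# The Price of Pruning in Secure Distributed Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgroup discovery owes much of its speed to optimistic estimate pruning. In a secure multi-party protocol, the sites can see which branches are cut, and it has been an open question how much this discloses. We answer it for binary attributes in two settings.

First, let the $n$ positive records be uniformly random on $d$ attributes, with $1\ll n\ll d^{\ell-1}$ for a fixed depth $\ell\ge2$. Let the final pruning threshold exceed the mean support at that depth by at most $O(\sqrt n)$. Then every protocol that visibly cuts a fraction $\varphi$ of the descriptions of length $\ell$, and cuts only where the optimistic estimate permits, leaks at least $(\varphi^{1/\ell}-o(1))nd$ of the $nd$ bits. This holds however the search is randomized or padded. The bound is attained, and it cannot be extended to $n\gg d^{\ell-1}$.

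Second, let the data be arbitrary, with at most $n$ records and $n$ polynomial in $d$, and let the pruning rule be the standard one. A semi-honest site with a suitably chosen, large input can then recover all positive records of the other sites from one run, with high probability, once the length limit reaches $\log_2n+O(1)$. This limit is optimal up to the additive constant. For almost all databases, a constant limit suffices.

## 1 Introduction

Organizations that want to find common fraud patterns often cannot pool their records. Secure multi-party computation lets them mine the union of their databases while each database stays at its owner's site. Whether they will do so depends on the cost, and in pattern mining the cost is governed by how much of the search space can be skipped.

Grosskreutz, Lemmen and Rüping [8] gave the first secure protocols for subgroup discovery. Their exact protocol evaluates every subgroup description. They rejected optimistic estimate pruning [21, 9] because all sites would see which branches are cut. They left open how much information this reveals, how much a simulator would need to reproduce it, and whether it allows the data to be reconstructed.

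There are reasons to hope that the leak is small. A cut discloses only an upper bound on one count, and that bound may be true of almost every database. Moreover, a protocol is never obliged to cut. It can explore decoy branches, or keep a random safety margin, and so give up part of its savings in exchange for privacy.

In this paper, we show that neither reason gives any guarantee. Our main result is a sharp trade-off for all protocols whose cuts are visible and justified by the optimistic estimate (Theorem 4 and Proposition 5). Let the positive records form a uniformly random $n\times d$ binary table with $1\ll n\ll d^{\ell-1}$, and let the final threshold be at most $2^{-\ell}n+O(\sqrt n)$. Cutting a fraction $\varphi$ of the descriptions of length $\ell$ then leaks at least

$$(\varphi^{1/\ell}-o(1))\,nd\quad\text{bits}.$$

On suitable inputs of this kind, the bound is attained by pruning fully on some attributes and not at all on the others. No randomized or padded strategy does better. The condition on the threshold holds, for example, when a single pure subgroup is planted in random data.

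That result concerns mutual information, and it does not give an efficient attack. Our second result does (Theorem 9 and Corollary 10). It applies to the standard pruning rule and makes no assumption on the distribution of the data. One site chooses a large input that turns the pruning decisions into unbiased measurements of the other sites' supports. If $n$ is polynomial in $d$, it obtains the exact positive supports up to a constant number of levels below the depth it attacks, and from these it recovers records.

Section 2 discusses related work and Section 3 defines the model. Section 4 shows how the cuts constrain a single attribute, and Section 5 derives the trade-off. Section 6 draws consequences for other settings. Section 7 presents the attack on arbitrary databases, and Section 8 concludes.

## 2 Related Work

Visible search trees occur in several secure protocols. The association rule protocol of Kantarcioglu and Clifton [10] opens one threshold test per candidate itemset. Branch and bound has also been used for private constraint optimization [7] and for kidney exchange [2], where the shape of the tree is part of the output. Our results concern searches over conjunctions, and we make no claim about those two applications. We know of no earlier bound on the leakage of optimistic estimate pruning.

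The authors of [8] relate their question to inverse frequent set mining [16, 20], which asks for some database that matches given supports. In our setting the supports are hidden, and the question is how many databases remain possible.

The closest results are the reconstruction attacks that go back to Dinur and Nissim [4]. For $\ell$-way marginals, Kasiviswanathan et al. [12, 11] and De [3] efficiently recover most of a secret column from the other columns, for $n$ up to nearly $d^{\ell-1}$. They need two-sided estimates with error $o(\sqrt n)$ for all but a small fraction of the marginals. Errors above $\sqrt n$ are known to be tolerable when many random subset sums are released [19]. Liberty et al. [14] prove space lower bounds for sketches that identify frequent itemsets, using specially constructed databases.

These results do not apply to pruning. A cut gives a one-sided bound, whose slack may exceed $\sqrt n$. The cuts may cover only a small fraction of the marginals, and the protocol selects that fraction after seeing the data. Theorem 3 allows all of this at once. In exchange, it assumes random data and concludes with an entropy bound.

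Several of our ideas have earlier sources. Row products of random matrices were introduced to this subject in [12] and studied by Rudelson [17]. Lemma 1 is in the spirit of the theorem that the convex hull of many random sign vectors is wide in every direction [15]. The attack in Section 7 uses dithering [6], a classical way to make a threshold test unbiased. Its last step for random data is a form of Jennrich's algorithm [13]. Zinkus et al. [22] study the general problem of choosing an input that maximizes the leakage of a secure computation.

## 3 Preliminaries

This section fixes the notation, defines what a pruning protocol shows, and states the probabilistic tools we use.

### 3.1 Subgroup Discovery and Optimistic Estimates

Several sites hold labeled records over $d$ attributes with values $\pm1$. Their union is $\mathcal D$. Its positive and negative parts, $\mathcal D^+$ and $\mathcal D^-$, are both assumed to be non-empty.

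A *description* $s$ prescribes values for some of the attributes, and its *length* is their number. We write $\mathcal L_k$ for the set of descriptions of length $k$, and $\chi(s)$ for the product of the values prescribed by $s$. The records that satisfy $s$ form $\mathcal D[s]$, and we set $f(s)=|\mathcal D^+[s]|$.

The task is to maximize the Piatetsky-Shapiro quality $q$ over all descriptions of length at most $L$. With $p_0=|\mathcal D^+|/|\mathcal D|$, we use the rescaled quality

$$Q(s)=\frac{q(s)}{1-p_0}=f(s)-\frac{|\mathcal D^+|}{|\mathcal D^-|}\,|\mathcal D^-[s]| \tag{1}$$

and denote its maximum by $\tau^*$. Every refinement of $s$ has rescaled quality at most $f(s)$. This is the tight optimistic estimate of [9].

### 3.2 Pruning Protocols

In the architecture of [8], each description is broadcast before it is evaluated, so that the sites can count locally. A cut is therefore visible. We assume that all cryptographic components are ideal and consider only this visible part.

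**Definition 1.** A *pruning protocol* announces each description that it evaluates and each description that it cuts. It skips a description only if that description properly refines a cut one. The list of announcements is its *trace* $\Pi$.

- The protocol is *safe* if every cut description $s$ has $f(s)\le\tau^*$.
- It is *standard* if it cuts an evaluated description $s$ of length less than $L$ exactly when $f(s)$ is at most the largest value of $Q$ found so far.

A safe protocol is otherwise unrestricted. Its decisions may be random and may depend on the entire database.

For a depth $\ell<L$, the *cut set* $\mathcal C\subseteq\mathcal L_\ell$ consists of the descriptions that equal or refine a cut description. It is determined by the trace. Its density is $\varphi=|\mathcal C|/|\mathcal L_\ell|$. In a safe protocol, $f(v)\le\tau^*$ for all $v\in\mathcal C$.

Entropy $H$ and mutual information $I$ are measured in bits, and $H_2$ is the binary entropy function.

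### 3.3 Probabilistic Tools

Besides the inequalities of Markov, Chebyshev and Hoeffding, we use three published results.

**(T1)** [1, Theorem 6.7] Let $Z$ be a function of independent binary variables, and let $D_i$ be its change when variable $i$ is flipped. If $\sum_iD_i^2\le V$ everywhere, then $\Pr[Z>\mathbb EZ+t]\le e^{-t^2/(2V)}$ for $t>0$.

**(T2)** (Sudakov's inequality and Gaussian concentration [1].) Let $(G_1,\dots,G_K)$ be a centered Gaussian vector with variances at most 1, and let $\mathbb E(G_k-G_{k'})^2\ge\sigma^2$ for $k\ne k'$. Then $\mathbb E\max_kG_k\ge c_0\sigma\sqrt{\ln K}$ for an absolute constant $c_0>0$. The maximum falls short of its mean by $t>0$ or more with probability at most $e^{-t^2/2}$.

**(T3)** (Matrix Chernoff bound [18].) Let $b_1,\dots,b_n\in\mathbb R^{r}$ be independent, with $\|b_i\|^2\le r$ and $\mathbb E\,b_ib_i^\top\preceq \mathrm{Id}$. Then $\Pr[\|\sum_ib_ib_i^\top\|>6n]\le r\,2^{-6n/r}$.

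## 4 Decoding an Attribute from the Cuts

We first consider an observer who knows a few columns of the table and wants to determine one more. The idea is as follows. If many very different columns were consistent with the cuts, then for almost every description one of them would have an unusually large support. Such a description could not have been cut. Hence a substantial number of cuts leaves few candidates.

### 4.1 The Setting

Fix $\ell\ge2$ and $\rho,\eta\in(0,1/2]$. Put $h=\ell-1$, and choose $\delta\in(0,\eta/8]$ with $H_2(\delta)\le\eta/4$. Let $K,n,d$ be integers with

$$K^{12\ell}\le n\le d^{\ell-1}/K^7. \tag{2}$$

In this section and in Section 5.1, asymptotic notation refers to $K\to\infty$. It is uniform over all $n,d$ that satisfy (2), and its constants depend only on $\ell,\rho,\eta$.

The positive records are the rows of $X\in\{\pm1\}^{n\times d}$. The entries are independent, with $\Pr[X_{ij}=+1]=p_j\in[\rho,1-\rho]$. We write $\mu(v)=\mathbb Ef(v)$ and

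$$\xi_{ij}=\mathbf 1[X_{ij}=+1]-p_j .$$

Thus $\mathbb E\xi_{ij}=0$ and $\rho\le|\xi_{ij}|\le1$.

A *frame* consists of $h$ disjoint blocks $W_1,\dots,W_h$, each with $w=\lceil(K^6n)^{1/h}\rceil$ attributes. A *transversal* contains one attribute from every block. A *partial transversal* is a proper subset of a transversal. With $m=w^h$ and $m'=w^{h-1}$, condition (2) gives

$$m\ge K^6n,\qquad w\le2dK^{-1/h}=o(d),\qquad m'\le2^hn^{1-1/(2\ell)}. \tag{3}$$

For a set $R$ of attributes, let $a_R\in\mathbb R^n$ be the vector with entries $\prod_{r\in R}\xi_{ir}$.

### 4.2 Separating Many Candidates

We represent a candidate column by the indicator vector $y\in\{0,1\}^n$ of its entries $+1$.

**Lemma 1.** *There is $b=b(\ell,\rho,\eta)>0$ such that the columns of any fixed frame have the following property with probability $1-o(1)$. Whenever $y_1,\dots,y_K\in\{0,1\}^n$ have pairwise Hamming distance at least $\delta n$, all but at most $\delta m$ transversals $R$ satisfy both*

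$$\max_k\,\langle a_R,y_k-y_1\rangle>b\sqrt{n\ln K}\quad\text{and}\quad\max_k\,\langle a_R,y_1-y_k\rangle>b\sqrt{n\ln K}. \tag{4}$$

We call a frame with this property *good*.

*Proof.* Let $A$ be the $m'\times n$ matrix with rows $a_P$, where $P$ contains one attribute from each of $W_1,\dots,W_{h-1}$. For $h=1$ it is a single row of ones. The columns of $A$ are independent and have squared norm at most $m'$. Their second moment matrices are diagonal, with entries at most 1. By (T3) and (3), we have $\|A\|^2\le6n$ with probability $1-o(1)$. Fix the first $h-1$ blocks so that this holds. Only the columns in $W_h$ remain random.

Put $b=\frac12c_0\rho^h\sqrt\delta$ and $B=b\sqrt{\ln K}$. Fix a smooth function $\psi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$, and let

$$\psi(u)=\prod_{k=1}^K\psi_0(u_k-B).$$

All partial derivatives of $\psi$ of order at most three are bounded by an absolute constant.

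Fix $y_1,\dots,y_K$ and one of the two conditions in (4). Accordingly, let $z_k=y_k-y_1$ for all $k$, or $z_k=y_1-y_k$ for all $k$. Define

$$u_R=n^{-1/2}\big(\langle a_R,z_k\rangle\big)_{k\le K},\qquad Z=\sum_R\psi(u_R).$$

Every transversal that violates the chosen condition contributes 1 to $Z$. It therefore suffices to show that $Z\le\delta m/2$ for all choices simultaneously.

*The mean.* Write $R=P\cup\{r\}$ with $r\in W_h$. Then $u_R=\sum_i\xi_{ir}t_i$ for fixed vectors $t_i\in\mathbb R^K$ with $\|t_i\|_1\le K/\sqrt n$. Following Lindeberg's method, replace the $\xi_{ir}$ one at a time by centered Gaussians of the same variance. By Taylor's formula, each replacement changes the expectation of $\psi$ by $O(K^3n^{-3/2})$. The total change is $O(K^3/\sqrt n)=o(1)$.

The resulting Gaussian vector $G$ has variances at most 1. It also satisfies $\mathbb E(G_k-G_{k'})^2\ge\rho^{2h}\delta$ for $k\ne k'$, because $z_k-z_{k'}$ has at least $\delta n$ entries $\pm1$. By (T2), $\mathbb E\max_kG_k\ge2B$, and for large $K$,

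$$\mathbb E\psi(G)\le\Pr[\max_kG_k\le B+1]\le e^{-(B-1)^2/2}=o(1).$$

Hence $\mathbb EZ=o(m)$.

*The deviation.* For $r\in W_h$, let $g_{k,r}\in\mathbb R^{m'}$ have the entries $\partial_k\psi(u_{P\cup\{r\}})$, so that $\|g_{k,r}\|^2=O(m')$. Flipping $X_{ir}$ changes $\xi_{ir}$ by $\pm1$. By Taylor's formula, it changes $Z$ by

$$D_{ir}=\pm\, n^{-1/2}\sum_kz_{k,i}\,(A^\top g_{k,r})_i+O(K^2m'/n).$$

The Cauchy–Schwarz inequality, together with $\|A\|^2\le6n$ and $m'\le n$, gives

$$\sum_iD_{ir}^2=O\Big(\frac Kn\sum_k\|A^\top g_{k,r}\|^2+\frac{K^4m'^2}{n}\Big)=O(K^4m').$$

Summing over $r$ gives $O(K^4m)$, for every value of the columns in $W_h$. By (T1) and (3),

$$\Pr[Z>\delta m/2]\le\exp(-\Omega(m/K^4))\le\exp(-\Omega(K^2n)).$$

There are at most $2\cdot2^{Kn}$ choices of the vectors and the condition, so a union bound completes the proof. □

### 4.3 Counting the Remaining Candidates

Put

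$$c=\min\{b/2,\ \eta^2/64\},\qquad \Lambda=c\sqrt{n\ln K}.$$

Fix a frame together with its columns, and let $j$ be an attribute outside it. Let $\mathcal V$ be the set of the $2^\ell m$ descriptions on the attribute sets $R\cup\{j\}$, where $R$ is a transversal. For $v\in\mathcal V$, let $f_y(v)$ be the positive support that $v$ would have if column $j$ were $y$.

Given a set $\mathcal C\subseteq\mathcal L_\ell$, we call $y$ *admissible* if

1. at most $\eta|\mathcal V|/(8K)$ descriptions $v\in\mathcal C\cap\mathcal V$ have $f_y(v)>\mu(v)+\Lambda$, and
2. at most $\eta|\mathcal V|/8$ descriptions $v\in\mathcal V$ have $f_y(v)<\mu(v)-\Lambda$.

**Lemma 2.** *If the frame is good and $|\mathcal C\cap\mathcal V|\ge\eta|\mathcal V|/2$, then at most $2^{(\eta/4+o(1))n}$ vectors are admissible.*

*Proof.* Define the *signature* of $y$ as the list of the numbers $\langle a_P,y\rangle$ for all partial transversals $P$. It is determined by the integers

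$$\#\{i:\ y_i=1\text{ and }X_{ir}=+1\text{ for all }r\in P\},$$

for the same sets $P$. There are $(w+1)^h-w^h=O(m')$ partial transversals. By (3), the number of signatures is therefore $(n+1)^{O(m')}=2^{o(n)}$.

Let $v$ prescribe the values $\sigma_r$ on $R\cup\{j\}$. We have $\mathbf 1[X_{ir}=\sigma_r]=\Pr[X_{ir}=\sigma_r]+\sigma_r\xi_{ir}$. Expand the product of these expressions over $r\in R$. If $y$ and $y'$ have the same signature, only the term of highest degree survives in the difference of their supports:

$$f_y(v)-f_{y'}(v)=\chi(v)\,\langle a_R,y-y'\rangle. \tag{5}$$

Suppose that $y_1,\dots,y_K$ are admissible, share a signature, and have pairwise distance at least $\delta n$. Remove from $\mathcal C\cap\mathcal V$ every description $v$ such that

- its transversal violates (4), or
- $f_{y_k}(v)>\mu(v)+\Lambda$ for some $k$, or
- $f_{y_1}(v)<\mu(v)-\Lambda$.

Each rule removes at most $\eta|\mathcal V|/8$ descriptions, so some $v$ remains. By (4) and (5), there is a $k$ with

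$$f_{y_k}(v)>f_{y_1}(v)+2\Lambda\ge\mu(v)+\Lambda.$$

But then the second rule would have removed $v$, a contradiction.

Consequently, the admissible vectors with a given signature are covered by fewer than $K$ Hamming balls of radius $\delta n$. Each ball has at most $2^{H_2(\delta)n}\le2^{\eta n/4}$ elements, and $K\le n$. □

## 5 Analysis of the Leakage

### 5.1 Pruned Attributes Are Revealed

A frame contains only $o(d)$ columns, so we can afford to count all of them as unknown. This removes the assumption that the observer has side information.

Call an attribute *active* if $\mathcal C$ contains at least a fraction $\eta$ of the descriptions in $\mathcal L_\ell$ that mention it. Let $J$ be the set of active attributes, and let $X_J$ be the corresponding columns.

**Theorem 3.** *For all $\ell\ge2$ and $\rho,\eta\in(0,1/2]$ there are $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, assume (2), and let $X$ be distributed as in Section 4.1. Let $\mathcal C\subseteq\mathcal L_\ell$ be a random set that depends on $X$ in any way. If*

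$$\mathbb E\,\#\{v\in\mathcal C:\ f(v)>\mu(v)+c\sqrt{n\ln K}\}\le c\,|\mathcal L_\ell|/K, \tag{6}$$

*then $H(X_J\mid\mathcal C)\le\eta\,nd$.*

*Proof.* Take $c$ from Section 4.3. Choose a frame $\Omega$ uniformly at random, independently of $(X,\mathcal C)$. Call an attribute $j$ *resolved* if it lies outside $\Omega$, the frame is good, $|\mathcal C\cap\mathcal V|\ge\eta|\mathcal V|/2$, and the true column $j$ is admissible. We claim that, for a uniformly random $j$,

$$\Pr[j\text{ is active but not resolved}]\le\eta/8+o(1). \tag{7}$$

By (3) and Lemma 1, the first two requirements fail with probability $o(1)$. For the other two, we condition on $j\notin\Omega$.

Fix $\mathcal C$ and an active $j$. The ratio $|\mathcal C\cap\mathcal V|/|\mathcal V|$ is an average over the transversals of a function with values in $[0,1]$. Each transversal is a uniformly random $h$-set of the other attributes, so the mean of the ratio is at least $\eta$. At most a fraction $h/w$ of the pairs of transversals intersect. A disjoint pair is within total variation distance $h^2/(d-1)$ of an independent pair. Hence the variance is $o(1)$, and the ratio is below $\eta/2$ with probability $o(1)$.

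For random $j$ and $\Omega$, all descriptions of $\mathcal L_\ell$ are equally likely to lie in $\mathcal V$, independently of $(X,\mathcal C)$. By (6) and Markov's inequality, the true column violates the first condition of admissibility with probability at most $8c/\eta\le\eta/8$. By Hoeffding's inequality, $\Pr[f(v)<\mu(v)-\Lambda]\le K^{-2c^2}$ for every $v$. So the second condition fails with probability at most $8K^{-2c^2}/\eta=o(1)$. This proves (7).

Given $\mathcal C$ and $\Omega$, we now encode $X_J$. First write down the columns of the frame, and one bit per attribute that says whether it is resolved. From this, a decoder can list the admissible vectors for each attribute outside the frame. Write each resolved column of $X_J$ as an index into its list, and write the other columns of $X_J$ in full. By Lemma 2 and (7), the expected length of this prefix-free code is at most

$$hwn+d+(\eta/4+o(1))nd+(\eta/8+o(1))nd\le\eta\,nd$$

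for large $K$. Finally, $H(X_J\mid\mathcal C)=H(X_J\mid\mathcal C,\Omega)$ by independence. □

Condition (6) also tolerates a small fraction of unjustified cuts. We will only need the case where there are none.

### 5.2 Leakage Versus Savings

We can now prove the main result. Put $\Gamma=\min\{n,\ d^{\ell-1}/n\}$.

**Theorem 4.** *For all $\ell\ge2$ and $\varepsilon>0$ there are $\gamma>0$ and $\Gamma_0$ with the following property. Let $\Gamma\ge\Gamma_0$ and $L>\ell$. Let the positive records $X$ be uniform on $\{\pm1\}^{n\times d}$, and let the negative records be such that*

$$\Pr\big[\tau^*>2^{-\ell}n+\gamma\sqrt{n\ln\Gamma}\,\big]\le\gamma. \tag{8}$$

*Then every safe protocol satisfies*

$$I(X;\Pi)\ge\big(\mathbb E[\varphi^{1/\ell}]-\varepsilon\big)\,nd. \tag{9}$$

*If $L=\ell+1$ and $\omega$ is the fraction of $\mathcal L_L$ that the protocol evaluates, then also*

$$I(X;\Pi)\ge\big(1-\mathbb E\sqrt\omega-\varepsilon\big)\,nd. \tag{10}$$

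*Proof.* Choose $\eta\in(0,1/2]$ with $\eta+(\ell\eta)^{1/\ell}+\sqrt{\ell(\ell+1)\eta}\le\varepsilon/2$. Take $c$ from Theorem 3 with $\rho=1/2$, and put

$$K=\lfloor\Gamma^{1/(12\ell)}\rfloor,\qquad\gamma=\min\{\varepsilon/4,\ c/\sqrt{13\ell}\}.$$

For large $\Gamma$, we have $K\ge K_0$, condition (2) holds, and $\gamma\sqrt{\ln\Gamma}\le c\sqrt{\ln K}$.

Let $\mathcal C'$ be empty if the event in (8) occurs, and let it be the cut set $\mathcal C$ otherwise. Since the protocol is safe, the left side of (6) vanishes for $\mathcal C'$. Let $J$ be the set of attributes that are active for $\mathcal C'$. Theorem 3 gives $H(X\mid\mathcal C')\le\eta nd+n(d-\mathbb E|J|)$. The set $\mathcal C'$ is determined by $\Pi$ and one more bit, so

$$I(X;\Pi)\ge n\,\mathbb E|J|-\eta\,nd-1. \tag{11}$$

It remains to bound $\alpha=|J|/d$ from below when the event in (8) does not occur. Each attribute is mentioned by a fraction $\ell/d$ of $\mathcal L_\ell$. Hence the members of $\mathcal C$ that mention an inactive attribute make up at most a fraction $\ell\eta$ of $\mathcal L_\ell$. The descriptions that mention only active attributes make up at most a fraction $\alpha^\ell$. Thus $\varphi\le\alpha^\ell+\ell\eta$, and so

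$$\alpha\ge\varphi^{1/\ell}-(\ell\eta)^{1/\ell}.$$

Now let $L=\ell+1$. At least a fraction $(1-\alpha)^2-1/d$ of $\mathcal L_L$ mentions two or more inactive attributes. If such a description is skipped, it refines a member of $\mathcal C$ that mentions an inactive attribute. At most a fraction $\ell(\ell+1)\eta$ of $\mathcal L_L$ does so. Thus $\omega\ge(1-\alpha)^2-1/d-\ell(\ell+1)\eta$, and so

$$\alpha\ge1-\sqrt\omega-\sqrt{\ell(\ell+1)\eta}-d^{-1/2}.$$

Insert these two bounds into (11). The event in (8) costs at most $\gamma nd\le\varepsilon nd/4$, and $d^{-1/2}+1/(nd)\le\varepsilon/4$ for large $\Gamma$. This proves (9) and (10). □

In particular, for $L=\ell+1$, any unbounded speedup over exhaustive search on these inputs leaks almost the whole table of positive records.

For uniform data, some condition on the threshold is necessary. If $n\gg\ln d$ and $\tau^*$ is far from every mean support $2^{-k}n$, then all tests against $\tau^*$ have predictable outcomes. Section 6 shows that (8) can arise without any tuning, and that unequal attribute frequencies cause leakage for a whole range of thresholds.

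### 5.3 Tightness

**Proposition 5.** *Fix $\ell\ge2$, $L=\ell+1$ and $\gamma,\alpha\in(0,1]$. Let $\Gamma\to\infty$ and $n/\ln d\to\infty$, and let $X$ be uniform. There are fixed negative records for which (8) holds, and a safe protocol with*

$$I(X;\Pi)\le(\alpha+o(1))\,nd,$$

*such that $\varphi\ge\alpha^\ell-o(1)$ with probability $1-o(1)$. For $\alpha=1$, this protocol has $\omega\le\Gamma^{-\gamma^2/9}$ with probability $1-o(1)$.*

*Proof.* Let $t=\lfloor2^{-\ell}n+\frac\gamma2\sqrt{n\ln\Gamma}\rfloor$. Choose negative records whose empirical distribution is a product, in which attribute 1 equals $+1$ with frequency $1/2-t/n$ and all other attributes are uniform. Let $s_0$ prescribe only the value $+1$ for attribute 1.

By (1), $\mathbb EQ(s_0)=t$, while $\mathbb EQ(s)\le t/2$ for all other $s$. By Hoeffding's inequality, with probability $1-o(1)$ all qualities are within $O(\sqrt{n\ln d})=o(n)$ of their means. In that case $\tau^*=Q(s_0)$. The variance of $Q(s_0)$ is $n/4$. Hence, with probability $1-o(1)$,

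$$\tfrac\gamma4\sqrt{n\ln\Gamma}\le\tau^*-2^{-\ell}n\le\gamma\sqrt{n\ln\Gamma}.$$

The protocol evaluates $s_0$ first and then proceeds level by level in a fixed order. It cuts exactly those $v\in\mathcal L_\ell$ that use only the first $\lceil\alpha d\rceil$ attributes and have $f(v)\le Q(s_0)$. It skips all their proper refinements. Its trace is a function of the first $\lceil\alpha d\rceil$ columns, which bounds the leakage.

By Hoeffding's inequality, each $v\in\mathcal L_\ell$ has $f(v)>2^{-\ell}n+\frac\gamma4\sqrt{n\ln\Gamma}$ with probability at most $\Gamma^{-\gamma^2/8}$. By Markov's inequality, with probability $1-o(1)$ this happens for at most a fraction $\Gamma^{-\gamma^2/9}$ of $\mathcal L_\ell$. The claims on $\varphi$ and $\omega$ follow. □

So (9) is attained at every density. Moreover, take $\gamma$ from Theorem 4 and let $n=\lfloor d^\nu\rfloor$ with $0<\nu<\ell-1$. On these inputs, full pruning saves a factor $d^{\Omega(1)}$. By (10), every safe protocol that hides $2\varepsilon nd$ bits has $\mathbb E\omega\ge\varepsilon^2$, and so saves only a constant factor.

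The upper limit on $n$ is also necessary. The trace of the protocol above is determined by $O(d^\ell)$ bits, which is $o(nd)$ as soon as $n\gg d^{\ell-1}$.

## 6 Consequences for Other Settings

We now apply these results to a planted subgroup, to fixed thresholds, and to simulation-based security.

### 6.1 A Planted Subgroup

Fix $L>\ell\ge2$ and $s^*\in\mathcal L_\ell$. Let the positive records be uniform. Let there be at least $n$ negative records, drawn independently and uniformly from the records that do not satisfy $s^*$. We call a standard protocol *level-wise* if it evaluates a whole level before testing any description on it.

**Corollary 6.** *In this model, let $\ln d\ll n\ll d^{\ell-1}$. Then (8) eventually holds for every $\gamma>0$, and the level-wise standard protocol has $I(X;\Pi)=(1-o(1))nd$.*

*Proof.* Put $p=2^{-\ell}$. With probabilities taken over one uniform record,

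$$\mathbb EQ(s)=np\,\big(\Pr[s\mid s^*]-\Pr[s\mid\neg s^*]\big).$$

This equals $np$ for $s=s^*$. For any other $s$, either $\Pr[s\mid s^*]\le1/2$, or $s^*$ properly refines $s$ and $\Pr[s\mid\neg s^*]\ge p$. In both cases $\mathbb EQ(s)\le np(1-p)$. By Hoeffding's inequality, $\tau^*=Q(s^*)=f(s^*)$ with probability $1-o(1)$. As $f(s^*)$ has variance at most $n/4$, condition (8) follows.

With probability $1-o(1)$, no description shorter than $\ell$ is cut, so $s^*$ is evaluated and $\mathcal C=\{v:f(v)\le\tau^*\}$. Fix $\lambda>1$. With probability at least $1-\lambda^{-2}-o(1)$, the set $\mathcal C$ then contains $\mathcal C_0=\{v\in\mathcal L_\ell:f(v)\le np-\lambda\sqrt n\}$.

Condition on column $j$. Its rarer value occurs at most $n/2$ times. By the central limit theorem, each description that prescribes this value lies in $\mathcal C_0$ with probability at least a positive constant depending on $\lambda$ and $\ell$. Descriptions that share only attribute $j$ are conditionally independent. By Chebyshev's inequality, $j$ is active for $\mathcal C_0$ with probability $1-o(1)$, provided $\eta$ is small enough.

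Inequality (11) now gives $I(X;\Pi)\ge(1-\lambda^{-2}-\eta-o(1))nd$. Here $\lambda$ is arbitrarily large and $\eta$ is arbitrarily small. □

### 6.2 Fixed Thresholds

When the attributes have different frequencies, some expected supports lie close to any threshold in a wide range. We show this for a fixed threshold, as used in frequent itemset mining [10].

**Corollary 7.** *Fix an even $\ell\ge2$ and $\theta\in(4^{-\ell},2^{-\ell})$. Let $X$ have independent entries with $p_j=2^{-1-j/d}$, where $n\to\infty$ and $n^{1/2+1/(\ell-1)}=o(d)$. Then the set $\mathcal F=\{v\in\mathcal L_\ell:f(v)\le\theta n\}$ has $I(X;\mathcal F)=\Omega(nd)$.*

Every $\theta\in(0,1/16)$ is covered by some even $\ell$.

*Proof.* Define $j_0\in(0,d)$ by $2^{-\ell(1+j_0/d)}=\theta$. Put $g=\lfloor d/\sqrt n\rfloor$ and $j_1=\lceil j_0\rceil+Mg$, for a large integer constant $M$. For $u\ge1$, let the group $G_u$ consist of the $2g$ attributes $j$ with $ug\le|j-j_1|<(u+1)g$. There is room for $\Omega(d/g)$ such groups.

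Consider the descriptions that prescribe $+1$ for $\ell/2$ attributes of $G_u$ on each side of $j_1$. For large $g$, they make up at least a fraction $4^{-\ell}$ of the length-$\ell$ descriptions on $G_u$ that mention any given attribute. Each has

$$\mu(v)=\theta n\,2^{-x/d}\quad\text{with}\quad\ell(M-1)g\le x\le\ell(M+1)g.$$

For large $M$, this gives $\sqrt n\le\theta n-\mu(v)=O(\sqrt n)$.

Let $\mathcal C_u$ be the set of these descriptions that lie in $\mathcal F$. By Chebyshev's inequality, each of them does so with probability at least $3/4$. With $\eta=4^{-\ell}/2$, each attribute of $G_u$ is therefore active with probability at least $1/2$.

Apply Theorem 3 to the columns in $G_u$, with $\rho=1/4$ and a large constant $K$. Condition (2) holds because $n=o(g^{\ell-1})$, and the left side of (6) vanishes. We obtain $H(X_{G_u}\mid\mathcal C_u)\le(1/2+\eta)\,2gn$. Since $H_2(p_j)\ge0.8$, it follows that $I(X_{G_u};\mathcal F)\ge gn/2$. The groups are independent, so $I(X;\mathcal F)\ge\sum_uI(X_{G_u};\mathcal F)=\Omega(nd)$. □

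### 6.3 Simulation and Countermeasures

The security definition in [8] only asks that the trace be computationally indistinguishable from a simulation [5]. One might hope that a simulator could produce a plausible trace from far less information than the real trace contains. It cannot.

**Corollary 8.** *In the setting of Theorem 4, fix $L$ and let $\Gamma\to\infty$. Suppose that a safe protocol has $\varphi\ge\varphi_0$ with probability $1-o(1)$. Suppose also that, on every input, its trace is computationally indistinguishable from the output of a simulator that receives only a string $Y=Y(\mathcal D)$. Then $I(X;Y)\ge(\varphi_0^{1/\ell}-\varepsilon-o(1))\,nd$.*

*Proof.* A distinguisher may know the input. In polynomial time, it can test whether the cut set of a trace has density at least $\varphi_0$ and satisfies $f(v)\le\tau^*$ throughout. The real trace passes with probability $1-o(1)$, so the simulated trace does too.

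Replace the simulated cut set by the empty set when the test fails. This costs one bit of information. The proof of (9) uses only that all members of the cut set satisfy $f(v)\le\tau^*$, so it applies to the resulting set. The data processing inequality completes the proof. □

Two other countermeasures fail on the inputs of Proposition 5. Secretly permuting the attributes and flipping their values hides at most $\log_2(2^dd!)=o(nd)$ bits. And a trace that is $\epsilon_0$-differentially private has $I(X;\Pi)=O(\epsilon_0n)$ by group privacy. A safe protocol that cuts a constant fraction of $\mathcal L_\ell$ therefore needs $\epsilon_0=\Omega(d)$ on such inputs.

## 7 An Attack on Arbitrary Databases

Security in the semi-honest model must hold for all inputs. A site that follows the protocol on a carefully chosen database is therefore within that model. We show that such a site needs no assumption on the other sites' data, apart from a bound on its size.

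In this section, the other sites together hold at most $n$ records, and $g(s)$ is the number of their positive records that satisfy $s$. As before, $s_0$ prescribes only the value $+1$ for attribute 1.

We assume that the protocol is standard, and that it evaluates $s_0$ before testing any description of length $\ell$. This holds for level-wise search, and for a depth-first search that starts at $s_0$. As in [8], all sites learn $|\mathcal D|$, $|\mathcal D^+|$ and the maximum quality. Hence they learn $\tau^*$.

### 7.1 The Attack

The attacker's positive records move every support at depth $\ell$ to a random position near the threshold. Its negative records hold the threshold in place.

We need a multiset $\mathcal O$ of at most $(2d)^\ell$ records in which, on any $\ell$ attributes, all patterns are equally frequent. A standard construction takes a field of size $2^r$ with $d\le2^r<2d$. It evaluates every polynomial of degree less than $\ell$ at $d$ fixed points and keeps one bit of each value.

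For a description $v$, let $e_v$ be the record that agrees with $v$ and equals $+1$ elsewhere. By flipping columns of $\mathcal O$, we obtain a multiset $\mathcal O_v$ that has the same uniformity property and contains $e_v$.

---

**Attack 1** Recovery of Supports by Site 1

INPUT: the bound $n$, and integers $0\le k<\ell<L\le d$ with $\ell\ge2$. Put $t=\ell-k$.

1. As positive records, take $3n$ copies of $\mathcal O_v$ for each $v\in\mathcal L_\ell$, and $3n|\mathcal L_\ell|$ spare copies of $\mathcal O$. Let $N=6n|\mathcal L_\ell||\mathcal O|$ be the number of these records.
2. For each set $T$ of $\ell$ attributes, draw $U_T$ independently and uniformly from $\{-3n,\dots,3n\}$. For each description $v$ on $T$, change the multiplicity of $e_v$ by $\chi(v)U_T$. Any removals are made from the copies of $\mathcal O_v$.
3. As negative records, take a duplicate of the positive records. In $12n\binom d\ell$ of its spare copies of $\mathcal O$, set attribute 1 to $-1$.
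4. Run the protocol honestly, and compute $\tau'=\tau^*-2^{-\ell}N$.
5. For each $s\in\mathcal L_k$, let $z(s)$ be the number of its refinements in $\mathcal L_\ell$ that are not cut, divided by $\binom{d-k}{t}$.

OUTPUT: for each $s\in\mathcal L_k$, the integer nearest to $(6n+1)\,z(s)-2^t(3n-\lfloor\tau'\rfloor)$.

---

Site 1 submits at most $12n(2d)^{2\ell}$ records, and its running time is polynomial in $n$ and $(2d)^\ell$.

### 7.2 Analysis of the Attack

**Theorem 9.** *Under the assumptions of this section, let $\beta\in(0,1)$ and suppose that*

$$\binom{d-k}{t}\ge100\cdot4^t\,n^2\,\ln\frac{2(2d)^k}{\beta}. \tag{12}$$

*Whatever the other sites' databases are, Attack 1 outputs $g(s)$ for all $s\in\mathcal L_k$ with probability at least $1-\beta$.*

*Proof.* *The supports.* Step 2 changes the attacker's positive support of a description $s$ by

$$\sum_TU_T\sum_{v\text{ on }T}\chi(v)\,\mathbf 1[e_v\text{ satisfies }s].$$

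If some attribute of $T$ is not mentioned by $s$, then flipping its value in $v$ pairs off the terms of the inner sum, which therefore vanishes. So the attacker still has $N$ positive records. Its positive support is $2^{-i}N$ for every description of length $i<\ell$, and it is $2^{-\ell}N+\chi(v)U_T$ for a description $v$ on $T$.

*The threshold.* Step 3 alters exactly $2^{-\ell}N$ records. Let $\Delta(s)$ be the attacker's positive support of $s$ minus its negative support. Then $\Delta(s_0)=2^{-\ell}N$. A proper refinement of $s_0$ is satisfied by at most half of these records before they are altered, so it has $\Delta\le2^{-\ell-1}N$. All other descriptions have $\Delta\le0$. By (1),

$$Q(s)=|\mathcal D^+[s]|-|\mathcal D^-[s]|-\big(|\mathcal D^+|-|\mathcal D^-|\big)\frac{|\mathcal D^-[s]|}{|\mathcal D^-|},$$

and hence $|Q(s)-\Delta(s)|\le2n$. Since $2^{-\ell-1}N\ge12n$, we get $\tau^*=Q(s_0)$ and $|\tau'|\le2n$. Because $\ell\ge2$, the value $\tau'$ does not depend on the $U_T$.

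Every description shorter than $\ell$ has $f\ge2^{1-\ell}N>\tau^*$ and is not cut. So all of $\mathcal L_\ell$ is evaluated and tested against $\tau^*$.

*The estimate.* A description $v$ on $T$ survives its test exactly when $g(v)+\chi(v)U_T>\tau'$. Since $-3n\le\tau'-g(v)\le2n$, this has probability

$$\frac{3n-\lfloor\tau'\rfloor+g(v)}{6n+1}.$$

Fix $s\in\mathcal L_k$. For each $T$ that contains the attributes of $s$, let $Z_T\in[0,2^t]$ be the number of surviving refinements of $s$ on $T$. The values of $g$ on the $2^t$ refinements of $s$ on $T$ sum to $g(s)$. Therefore

$$(6n+1)\,\mathbb EZ_T=2^t(3n-\lfloor\tau'\rfloor)+g(s).$$

The $Z_T$ are independent, and $z(s)$ is their average. By Hoeffding's inequality, the output for $s$ is wrong with probability at most

$$2\exp\Big(-\binom{d-k}{t}\Big/\big(2\cdot4^t(6n+1)^2\big)\Big).$$

By (12) this is at most $\beta/(2d)^k$. A union bound over $\mathcal L_k$ completes the proof. □

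The supports of shorter descriptions follow by summation.

### 7.3 From Supports to Records

A description *singles out* a positive record of the other sites if, among their positive records, exactly that record and its duplicates satisfy it.

**Corollary 10.** *Under the assumptions of this section, let $n\le d^\nu$ for a fixed $\nu$, and let $d\to\infty$. From one run, Site 1 can recover the following with probability $1-o(1)$.*

*(a) If $L\ge r+\lfloor2\nu\rfloor+3$, where $r=O(\log d)$: every positive record that is singled out by a description of length at most $r$.*

*(b) If $L\ge\lfloor\log_2n\rfloor+\lfloor2\nu\rfloor+3$: all positive records of the other sites, with their multiplicities.*

*(c) If $L\ge3\lfloor2\nu\rfloor+5$ and these records are independent and uniformly random: all of them.*

*The time is polynomial in $d$ for (c), and for (a) with constant $r$. It is $d^{O(\log n)}$ for (b).*

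*Proof.* Take $t=\lfloor2\nu\rfloor+1$ and $\beta=1/d$. For large $d$, condition (12) holds whenever $k=O(\log d)$. So we may assume that $g$ is known on all descriptions of length at most $k$, provided $L\ge k+t+1$.

(a) Take $k=r+1$. A description $s$ singles out a record exactly when $g(s)>0$ and every refinement of $s$ by one attribute has support $0$ or $g(s)$. These supports spell out the record, and $g(s)$ is its multiplicity.

(b) Every non-empty multiset of at most $n$ records has a member that is singled out by at most $\lfloor\log_2n\rfloor$ attribute values. To see this, repeatedly pick an attribute on which the remaining records differ, and keep those with the rarer value. Find such a record as in (a), subtract it from all supports, and repeat.

(c) Take $r=\lfloor2\nu\rfloor+1$ and $k=2r+1$. Let $x_1,x_2,\dots$ be the records. Let $\Phi$ have a row for each $r$-set $S$ of attributes and a column for each record, with entries $\prod_{j\in S}x_{ij}$.

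The matrix $\Phi^\top\Phi/\binom dr$ has unit diagonal, and its other entries have second moment $1/\binom dr$. By Markov's inequality, its Frobenius distance from the identity is less than 1 with probability at least $1-n^2/\binom dr=1-o(1)$. In that case $\Phi$ has full column rank.

The non-zero integer $\lambda_i=\sum_j2^jx_{ij}$ encodes record $i$. The entries of $M_0=\Phi\Phi^\top$ and $M_1=\Phi\,\mathrm{diag}(\lambda_i)\,\Phi^\top$ are known linear combinations of supports of length at most $k$. With $\dagger$ denoting the pseudoinverse,

$$M_1M_0^\dagger=\Phi\,\mathrm{diag}(\lambda_i)\,\Phi^\dagger.$$

The non-zero eigenvalues of this rational matrix are exactly the $\lambda_i$, and they can be computed in polynomial time. □

The length limit in (b) is optimal up to its additive constant. Suppose that $2^L\le n$ and $L<d$, and fix $L+1$ attributes. Among the descriptions $v$ on these attributes, the records $e_v$ with $\chi(v)=+1$ form one database of size $2^L$, and those with $\chi(v)=-1$ form another. By the pairing argument in the proof of Theorem 9, the two have equal supports on all descriptions of length at most $L$. A protocol that depends on the data only through these supports behaves identically on both.

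## 8 Conclusions

Grosskreutz, Lemmen and Rüping avoided optimistic estimate pruning because they could not bound its leakage. We have shown that this leakage can be almost the entire table of positive records, and that cautious pruning does not help. For uniform data with $1\ll n\ll d^{\ell-1}$ and a threshold satisfying (8), the sharp price of cutting a fraction $\varphi$ at depth $\ell$ is a fraction $\varphi^{1/\ell}$ of the table. Against the standard rule, a site that chooses its own input can recover supports and records of arbitrary databases, given a sufficient length limit.

The results have three limits. They concern only the positive records, on which the tight optimistic estimate depends. They assume visible cuts, and so do not apply to a protocol that hides which descriptions it evaluates. Finally, the attacker in Section 7 submits far more records than its victims hold.

Several questions remain. Can a passive observer efficiently recover individual records throughout the range $n\ll d^{\ell-1}$? Can the attack of Section 7 be carried out with an input of size comparable to $n$? And does a similar trade-off hold for pruning based on closed descriptions?
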